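# May the Forces Be with You: Gaussian Processes with Gradients on Sliding Incomplete Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive model of order $\omega$ in $D$ dimensions can be learned from function values on an incomplete grid with $\Theta(D^\omega)$ points. We ask how many points are needed when every evaluation also returns the gradient. The answer is governed by the number $s$ of coordinates that a point may displace from the reference. For a fixed number $n\ge3$ of polynomial basis functions per dimension, fixed $\omega\ge3$ and $s\to\infty$, the optimal number of points is

$$
(1+o(1))\binom D\omega\max\left\{\frac{(n-2)^\omega}{s},\ \frac{(n-1)^\omega}{D}\right\}.
$$

We introduce *sliding grids*, which attain the optimal order for all $2\le\omega\le s\le D$ and the optimal constant for $1\ll s\ll nD$. They allow Gaussian process regression (GPR) with an exact kernel matrix-vector product whose cost is linear in the amount of data. We also prove matching bounds for the predictive variance and a sharp law for higher derivatives. For a third-order model with $D=24$ and $n=7$, a sliding grid replaces 447,265 energy evaluations by 25,626 energy-and-force evaluations.

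## 1 INTRODUCTION

Højlund, Lykke-Møller, Moss and Christiansen [1] recently made numerically exact GPR possible for large, high-dimensional additive models. Their method, CUTS-GPR, samples the function on an *incomplete grid*, which consists of the low-dimensional cuts through a reference point. Combined with an additive kernel, this grid gives a very fast kernel matrix-vector product (MVP).

The training data remains expensive. For a potential energy surface (PES), each of the $\Theta(D^\omega)$ grid points requires an electronic structure calculation. Many such calculations can also return all $D$ forces at a small multiple of the cost of the energy. This suggests a question: *can forces lower the cut level by one, and thereby save a factor of order $D$, without losing the fast MVP?*

They can, provided that the reference point moves. Since a low-order model is usually most reliable near the reference, we also determine the best possible saving when at most $s$ coordinates may be displaced. Our contributions are as follows:

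(i) We show that gradients save only a constant factor on an incomplete grid of fixed cut level. The same holds for a union of up to $n-2$ such grids (Proposition 3.1).

(ii) We determine the optimal number of evaluations as a function of $s$, including the leading constant (Theorem 3.2).

(iii) We construct explicit, nearly optimal designs from incomplete grids of cut level $\omega-1$. When $s=D$, they use exactly $n-1$ grids (Theorem 4.4).

(iv) We derive a linear-time kernel MVP for these designs. We also show that $\Theta(D^\omega/s)$ evaluations are necessary and sufficient for a small predictive variance (Theorems 5.1 and 5.2).

(v) We extend the sharp law to derivatives of order $r$. Its leading constant then changes at $s=D^{1/2},\ldots,D^{1/r}$ (Theorem 6.1).

### 1.1 Related Work

The closest work in chemistry is that of Matito et al. [2] and Sparta et al. [3]. They estimate higher-order couplings by extrapolating derivatives from lower-order cuts through one reference. Proposition 3.1 shows that gradients on such cuts cannot determine the couplings. In lattice dynamics, many coordinates are displaced at once to extract Taylor coefficients from few force calculations [4, 5]. Tyagi et al. [6] estimate derivatives on diagonal point sets to find the active terms of sparse additive models.

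For GPR with gradients at $M$ general points, exact MVPs are available at cost $O(M^2D)$ [7, 8]. With $M\asymp D^{\omega-1}$ this is $O(D^{2\omega-1})$, compared to $O(D^\omega)$ here. Other scalable methods use kernel interpolation [9] or local conditioning sets [10]. Gradient data has also been studied for ANOVA models in fixed dimension [11], compressed sensing [12] and sparse grids [13].

For general points with no constraint on $s$, interpolation of gradients is a problem about secant varieties. Appendix A adapts the stationarity argument of Ådlandsvik [14] from that field, using symmetry as Taveira Blomenhofer and Casarotti do [15]. The count at the endpoint $s=D$ is essentially an application of their methods. To our knowledge, the dependence on $s$ and the structured designs are new.

## 2 BACKGROUND

Throughout, $\omega\ge2$ is fixed, $n\ge3$ and $D\ge\omega$. Implied constants depend only on $\omega$ unless other parameters are declared fixed. Costs count arithmetic operations.

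### 2.1 Additive Kernels and Incomplete Grids

Coordinates are called *modes*, and $u,v,w$ denote sets of modes. We write $\partial_u=\prod_{i\in u}\partial_i$. A function on $[-1,1]^D$ has *order* $\omega$ if it is a sum of functions of at most $\omega$ modes each. The additive kernel

$$
k(x,x')=\sum_{|u|\le\omega}\sigma_{|u|}^2\prod_{i\in u}k_i(x_i,x_i')\tag{1}
$$

is the covariance of a sum $f=\sum_uf_u$ of independent Gaussian processes, where $f_u$ depends only on $x_u$.

Take a reference point $z$ and, for each mode $i$, a 1D grid containing $z_i$. The *incomplete grid of cut level $\alpha$* consists of the points of the product grid that differ from $z$ in at most $\alpha$ modes. With $n$ nodes per mode, its size is

$$
\widehat N_\alpha=\sum_{k=0}^{\alpha}\binom Dk(n-1)^k.
$$

We abbreviate $\widehat N=\widehat N_\omega=\Theta((nD)^\omega)$.

### 2.2 Determining Designs

To compare designs at equal resolution, we use the space $\mathcal V$ of polynomials of order $\omega$ with degree at most $n-1$ in each variable. It has dimension $\widehat N$, and values on the incomplete grid of level $\omega$ determine its elements.

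**Definition 2.1.** A finite set $X\subset[-1,1]^D$ is *determining* if the only $f\in\mathcal V$ with $f=0$ and $\nabla f=0$ on $X$ is $f=0$. It has *radius* $s$ if each of its points has at most $s$ non-zero coordinates. The smallest size of a determining set of radius $s$ is denoted by $M^*(s)$.

We assume $\omega\le s\le D$, since a design of smaller radius cannot detect $x_1^2\cdots x_\omega^2$.

## 3 THE VALUE OF A GRADIENT

Each evaluation returns $D+1$ numbers, so

$$
M^*(s)\ge\widehat N/(D+1).\tag{2}
$$

There is a second obstruction. The derivative in an undisplaced mode is always taken at the same coordinate value, and therefore misses a large subspace of $\mathcal V$.

**Proposition 3.1.** *Let $X$ be determining. Suppose that each point of $X$ differs in at most $s$ modes from one of the references $z^1,\ldots,z^R$, where $R\le n-2$. Then*

$$
|X|\ge\binom D\omega\frac{(n-1-R)^\omega}{s+1}.
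$$

*In particular,*

$$
M^*(s)\ge\binom D\omega\frac{(n-2)^\omega}{s+1}.\tag{3}
$$

*Proof.* Let $W_i$ consist of the polynomials $p$ of degree at most $n-1$ with $p(0)=0$ and $p'(z_i^1)=\cdots=p'(z_i^R)=0$. Then $\dim W_i\ge n-1-R$. Consider the subspace

$$
\mathcal W=\bigoplus_{|w|=\omega}\ \bigotimes_{i\in w}W_i\subseteq\mathcal V.
$$

The sum is direct because different summands involve different monomials. For $f\in\mathcal W$, we have $\partial_if(x)=0$ whenever $x_i$ is the $i$th coordinate of a reference. Each point of $X$ therefore imposes at most $s+1$ conditions on $\mathcal W$. ∎

A union of at most $n-2$ incomplete grids of bounded cut level thus needs $\Omega(D^\omega)$ points, even with gradients. Our first main result says that (2) and (3) are asymptotically the only obstructions.

**Theorem 3.2.** *Fix $n\ge3$ and $\omega\ge3$, and let $s\to\infty$ with $s\le D$. Then*

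$$
M^*(s)=(1+o(1))\binom D\omega\max\left\{\frac{(n-2)^\omega}{s},\ \frac{(n-1)^\omega}{D}\right\}.
$$

*The same holds for $\omega=2$ if $s=o(D)$.*

The saving is thus proportional to $s$ until a fraction $\big(\frac{n-2}{n-1}\big)^\omega$ of the modes is displaced. Beyond this point, nothing is gained to leading order. Section 4 proves the case $s=o(D)$, and Appendix A completes the proof.

## 4 SLIDING GRIDS

### 4.1 Construction

Fix distinct nodes $t_0=0,t_1,\ldots,t_{n-1}\in[-1,1]$, numbered so that $|t_1|\le\cdots\le|t_{n-2}|$. We start with an ordinary grid of level $\omega-1$. We then move the reference through the nodes from the outside in, $h$ modes at a time. Once a non-zero node has served as a reference coordinate for a mode, it is removed from the 1D grid of that mode.

**Definition 4.1.** Choose a *width* $1\le h\le D$. For $1\le i\le D$ and $1\le a\le n-2$, give the pair $(i,a)$ the *rank* $(a-1)D+i$. Put

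$$
T=\lceil(n-2)D/h\rceil,\qquad S_\tau=(n-2)D-(\tau-1)h,
$$

and let $d_\tau(i)$ be the number of pairs $(i,a)$ of rank at most $S_\tau$.

(i) Stage $0$ is the incomplete grid $X_0$ of level $\omega-1$ with reference $z^0=0$ and all $n$ nodes in every mode.

(ii) For $1\le\tau\le T$, mode $i$ is *active* in stage $\tau$ if some pair $(i,a)$ has rank in $(S_\tau-h,S_\tau]$. Since $h\le D$, this $a$ is unique and equals $d_\tau(i)$.

(iii) Stage $\tau$ is the incomplete grid $X_\tau$ of level $\omega-1$ with 1D grids $\{t_0,\ldots,t_{d_\tau(i)}\}$. Its reference has $z_i^\tau=t_{d_\tau(i)}$ in the active modes and $z_i^\tau=0$ in the others.

The *sliding grid* is $X=X_0\cup\cdots\cup X_T$.

We have $d_1(i)=n-2$ and $d_{T+1}(i)=0$. Passing from $\tau$ to $\tau+1$ lowers $d_\tau(i)$ by one in precisely the active modes.

**Example 4.2.** For $\omega=2$, $n=4$ and $h=D=3$, the stages consist of the following multi-indices:

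$$
\begin{aligned}
X_0:&\quad(0,0,0),\ (a,0,0),\ (0,a,0),\ (0,0,a), &&a\in\{1,2,3\},\\
X_1:&\quad(2,2,2),\ (a,2,2),\ (2,a,2),\ (2,2,a), &&a\in\{0,1\},\\
X_2:&\quad(1,1,1),\ (0,1,1),\ (1,0,1),\ (1,1,0).
\end{aligned}
$$

### 4.2 Recovering the Missing Order

If $f$ is smooth of order $\omega$ and $|w|=\omega$, then $g_w=\partial_wf$ depends only on $x_w$. All stages therefore see the same function $g_w$, whatever their references.

**Lemma 4.3.** *Let $j\in w$. For each $i\in w\setminus\{j\}$, let $J_i$ be an interval whose endpoints lie in the 1D grid of mode $i$ in stage $\tau$. Then the integral of $g_w|_{x_j=z_j^\tau}$ over $\prod_iJ_i$ is a signed sum of values of $\partial_jf$ at $2^{\omega-1}$ points of $X_\tau$.*

*Proof.* Set the modes outside $w\setminus\{j\}$ to their values in $z^\tau$. Apply the fundamental theorem of calculus to $\partial_{w\setminus\{j\}}(\partial_jf)$ in each remaining mode. The resulting corners differ from $z^\tau$ in at most $\omega-1$ modes. ∎

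For $1\le a\le n-2$, let $I_a$ be the interval between $t_a$ and the nearest of $t_0,\ldots,t_{a-1}$. By our numbering, $I_1,\ldots,I_{n-2}$ are exactly the gaps between neighbouring nodes among $t_0,\ldots,t_{n-2}$.

**Theorem 4.4.** *The sliding grid is determining, has radius $\min\{h+\omega-1,D\}$, and satisfies*

$$
|X|\le\widehat N_{\omega-1}+\frac1h\binom{(n-2)D+h+\omega-1}{\omega}.\tag{4}
$$

*For $h=s-\omega+1$, it follows that*

$$
|X|\le\left(1+O\Big(\frac1s+\frac{s}{nD}\Big)\right)M^*(s).\tag{5}
$$

*Proof.* Let $f\in\mathcal V$ have zero values and gradients on $X$, and fix $|w|=\omega$. Then $g_w\in P^{\otimes w}$, where $P$ is the space of univariate polynomials of degree at most $n-2$. Define

$$
P_d=\{p\in P:\ p(0)=0\text{ and }p(t_a)=0\text{ for }d<a\le n-2\}.
$$

A polynomial with zero integral over an interval has a root in its interior. Counting $n-1$ roots gives two facts:

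(a) An element of $P$ is zero if its integrals vanish over the $n-1$ gaps between all $n$ nodes.

(b) An element of $P_d$ is zero if its integrals vanish over $I_1,\ldots,I_d$.

Both facts extend to tensor products, with boxes in place of intervals.

Lemma 4.3 for stage $0$ and fact (a) give $g_w|_{x_j=0}=0$ for every $j\in w$. This proves the case $\tau=1$ of the statement

$$
g_w\in\bigotimes_{i\in w}P_{d_\tau(i)}.\tag{6}
$$

Assume (6), and let $j\in w$ be active in stage $\tau$. The restriction of $g_w$ to $x_j=t_{d_\tau(j)}$ belongs to $\bigotimes_{i\ne j}P_{d_\tau(i)}$. By Lemma 4.3, its integrals vanish over all boxes $\prod_{i\ne j}I_{a_i}$ with $a_i\le d_\tau(i)$. By (b), the restriction is zero. This holds for every active $j\in w$, which proves (6) for $\tau+1$.

Since $P_0=\{0\}$, we obtain $g_w=0$ for all $w$. Hence $f$ has order $\omega-1$, and its values on $X_0$ force $f=0$.

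The radius is immediate from the definition. For the size, a point of $X_\tau$ is specified by at most $\omega-1$ of the $\sum_id_\tau(i)=S_\tau$ possible one-mode displacements. Thus, for $\tau\ge1$,

$$
|X_\tau|\le\sum_{k<\omega}\binom{S_\tau}k\le\binom{S_\tau+\omega-1}{\omega-1}\le\frac1h\sum_{S=S_\tau}^{S_\tau+h-1}\binom{S+\omega-1}{\omega-1}.
$$

The summation ranges are disjoint and lie in $[0,(n-2)D+h-1]$. Summing over this whole range gives (4).

Finally, divide (4) by the right-hand side of (3). The first term contributes $O(s/(nD))$. The second contributes at most

$$
\frac{s+1}{s-\omega+1}\left(1+\frac{s+1}{(n-2)D}\right)^{\omega}\frac{D^\omega}{\omega!\binom D\omega},
$$

which gives (5). ∎

### 4.3 Numerical Examples

For $h=D$, there are $n-1$ stages with a total of at most $\sum_{b=1}^{n-1}\sum_{k<\omega}\binom Dkb^k$ points. For fixed $n$, Proposition 3.1 shows that no smaller number of grids of bounded cut level can reach $o(D^\omega)$ points.

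The table gives counts for two problem sizes from [1], both with $n=7$. The sliding-grid column is $\sum_\tau|X_\tau|$, and the last column follows from (2) and (3).

| $D$ | $\omega$ | Radius $s$ | Values only [1] | Sliding grid | Lower bound for any design |
|---:|---:|---:|---:|---:|---:|
| 24 | 3 | 24 | 447,265 | 25,626 | 17,891 |
| 500 | 2 | 500 | 4,494,001 | 10,506 | 8,971 |
| 500 | 2 | 51 | 4,494,001 | 66,801 | 59,976 |

## 5 COMBINING SLIDING GRIDS AND ADDITIVE KERNELS

### 5.1 Fast Matrix-Vector Products

Let $\mathbf K$ be the covariance matrix, under (1), of all $N_{\rm obs}=(D+1)|X|$ values and first derivatives on a sliding grid. The base kernels may be any twice continuously differentiable kernels. Their values and derivatives at pairs of nodes are taken as input.

**Theorem 5.1.** *An MVP with $\mathbf K$ can be computed exactly at cost*

$$
O\big((n+D/h)\widehat N\big)=O(nN_{\rm obs}).
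$$

*If each base kernel depends smoothly on one length scale $\ell_i$, the same cost suffices to compute all $D$ forms $\mathbf a^{\mathsf T}(\partial\mathbf K/\partial\ell_i)\mathbf b$ for given vectors $\mathbf a$ and $\mathbf b$.*

*Proof.* Let $\mathbf f_u$ list the values and first derivatives of $f_u$ on the complete grid over the modes $u$. Its covariance $\mathbf G_u$ consists of $(|u|+1)^2$ blocks, each a scaled Kronecker product of $|u|$ matrices of size $n\times n$. An MVP with $\mathbf G=\bigoplus_u\mathbf G_u$ therefore costs $O(n^{\omega+1}D^\omega)=O(n\widehat N)$.

The observations are a linear image $\mathbf E(\mathbf f_u)_u$ of these lists, so $\mathbf K=\mathbf E\mathbf G\mathbf E^{\mathsf T}$. We factorize $\mathbf E$ stage by stage. For $x\in X_\tau$, let $v(x)$ be the set of modes where $x$ differs from $z^\tau$. For $v\subseteq v(x)$, let $x^v\in X_\tau$ agree with $x$ on $v$ and with $z^\tau$ elsewhere. Define

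$$
\Delta_x\phi=\sum_{v\subseteq v(x)}(-1)^{|v(x)\setminus v|}\phi(x^v),\qquad\text{so that}\qquad\phi(x)=\sum_{v\subseteq v(x)}\Delta_{x^v}\phi.\tag{7}
$$

Apply (7) to $\phi=f,\partial_1f,\ldots,\partial_Df$. This writes the rows of $\mathbf E$ for stage $\tau$ as $\mathbf L_\tau\mathbf A_\tau$, where $\mathbf A_\tau$ forms the differences and $\mathbf L_\tau$ sums them. The matrix $\mathbf L_\tau$ consists of $D+1$ copies of the triangular factor used in [1]. It has $O(D|X_\tau|)=O(n^{\omega-1}D^\omega)$ non-zero entries.

The term $f_u$ contributes to $\Delta_xf$ only if $v(x)\subseteq u$. It contributes to $\Delta_x\partial_jf$ only if, in addition, $j\in u$. Since $|v(x)|\le\omega-1$, each $u$ accounts for $O(n^{\omega-1})$ entries of $\mathbf A_\tau$. Thus $\mathbf A_\tau$ also has $O(n^{\omega-1}D^\omega)$ entries.

There are $O(nD/h)$ stages, and duplicate rows are simply discarded. Hence $\mathbf E$ and $\mathbf E^{\mathsf T}$ can be applied at cost $O(\widehat ND/h)$. Since $X$ is determining, (3) gives $N_{\rm obs}=\Omega(\widehat ND/h)$, which proves the first claim.

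For the second claim, write

$$
\mathbf a^{\mathsf T}\frac{\partial\mathbf K}{\partial\ell_i}\mathbf b=\sum_{u\ni i}(\mathbf E^{\mathsf T}\mathbf a)_u^{\mathsf T}\,\frac{\partial\mathbf G_u}{\partial\ell_i}\,(\mathbf E^{\mathsf T}\mathbf b)_u.
$$

The derivative of $\mathbf G_u$ has the same Kronecker structure as $\mathbf G_u$, and each $u$ occurs for at most $\omega$ values of $i$. ∎

For $h=D$, the cost is $O(n\widehat N)$, the same order as the CUTS-GPR product for values on the grid of level $\omega$.

### 5.2 Predictive Variance

The factor $s$ is also the right saving for a nonparametric prior. Let $k_i(t,t')=\exp(-(t-t')^2/2\ell_i^2)$, with all length scales in a fixed interval $[\ell_-,\ell_+]\subset(0,\infty)$. Each base kernel may be centered with respect to a probability measure on $[-1,1]$, as in [1]. Put

$$
\Sigma=\sum_{k\le\omega}\binom Dk\sigma_k^2,
$$

which is the prior variance without centering. Let $\operatorname{var}(x)$ be the predictive variance of $f(x)$ given the observed values and gradients.

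**Theorem 5.2.** *There are constants $c,C>0$, depending only on $\omega$ and $\ell_\pm$, with the following properties.*

*(i) Let $n$ be even, and let $t_0,\ldots,t_{n-2}$ be the points $\cos(\pi a/(n-2))$, $0\le a\le n-2$, ordered by modulus. For every $D$ and $h$, noiseless data on the sliding grid gives*

$$
\sup_{x\in[-1,1]^D}\operatorname{var}(x)\le Ce^{-cn\log n}\,\Sigma.
$$

*(ii) For any $M$ evaluations of radius $s$, with or without noise, the average of $\operatorname{var}$ over $[-1,1]^D$ is at least $c\,\sigma_\omega^2\big[\binom D\omega-(s+1)M\big]$.*

*(iii) Fix the order variances, with $\sigma_\omega^2>0$, and let every observation carry independent Gaussian noise of fixed variance $\sigma^2\ge0$. Fix a sufficiently small $\varepsilon>0$. With repetitions allowed, the number of evaluations of radius $s$ needed for $\sup_x\operatorname{var}(x)\le\varepsilon\Sigma$ is $\Theta(D^\omega/s)$, uniformly in $\omega\le s\le D$.*

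The proof is given in Appendix B. The upper bounds hold on the whole cube, including points far from every cut.

## 6 HESSIANS AND HIGHER DERIVATIVES

Define $M_r^*(s)$ as in Definition 2.1, but with all partial derivatives of order at most $r$ observed at every point.

**Theorem 6.1.** *Fix $2\le r\le\omega$, $1\le b\le r$ and $n\ge b+2$. Let $s\to\infty$ with $s^b=o(D)$. If $b<r$, assume also that $D=o(s^{b+1})$. Then*

$$
M_r^*(s)=(1+o(1))\,(n-1-b)^\omega\binom D\omega\Big/\binom sr.
$$

For Hessians, the constant is $(n-3)^\omega$ when $s\ll\sqrt D$ and $(n-2)^\omega$ when $\sqrt D\ll s\ll D$. The transition occurs where the roughly $D$ diagonal entries of the undisplaced modes cease to outnumber the roughly $s^2/2$ entries among the displaced modes. The proof is given in Appendix C.

## 7 CONCLUSIONS, LIMITATIONS AND EXTENSIONS

Forces lower the cut level by one when the reference point moves. The saving is of the order of the number of displaced modes, and sliding grids realize it while keeping an exact, linear-time kernel MVP.

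The results assume a function of order $\omega$. For a real PES, neglected higher-order terms may matter more at large radius, so the choice of $s$ calls for experiments. We have not implemented the method, and we do not bound the number of conjugate gradient iterations.

The fast MVP is proved for sliding grids, and not for the designs in Appendices A and C. For $\omega=2$, fixed $n$ and $s\asymp D$, we determine the leading constant only up to the factor $1+O(1/n)$ in (5).

## Appendix A: Proof of Theorem 3.2

The lower bound follows from (2) and (3), and (5) settles the case $s=o(D)$. Passing to subsequences, we may therefore assume $\omega\ge3$ and $s/D\to\gamma\in(0,1]$.

### A.1 Splitting the model

Fix integers $q>p>\omega$. We may round $D$ up to a multiple of $q$, since deleting coordinates from a determining design leaves a determining design of no larger radius. Divide the modes into $q$ equal blocks, each of size greater than $\omega$.

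A *support* $U$ is a union of $p$ blocks. There are $Q=\binom qp$ supports, each of size $s_0=pD/q$. Let $\mathbb R^U$ be the space of points that vanish outside $U$. A *round* is a choice of one point in each of these $Q$ spaces. *Generic* means outside a proper algebraic subset.

Let $\mathcal B$ consist of the monomials of $\mathcal V$ that contain a variable with exponent one and no other variable from its block. Let $\mathcal A$ consist of the remaining non-constant monomials. We treat two cases in parallel. In each, we define a space $V$ and, for $x\in\mathbb R^U$, a subspace $F_U(x)\subseteq V^*$ spanned by $d$ functionals:

- **Case A.** Here $V=\operatorname{span}\mathcal A$, the functionals are $f\mapsto\partial_jf(x)$ for $j\in U$, and $d=s_0$.
- **Case B.** Here $V=\operatorname{span}\mathcal B$, the functionals are $f\mapsto\partial_jf(x)$ for $j\notin U$, and $d=D-s_0$.

Let $\Gamma$ be the group generated by coordinate scalings and by the permutations that preserve the partition into blocks. It preserves $V$ and permutes the spaces $F_U(x)$.

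**Lemma A.1.** *If $x_i\ne0$ for all $i\in U$, the $d$ functionals are linearly independent on every non-zero $\Gamma$-invariant subspace $W\subseteq V$.*

*Proof.* Invariance under scaling implies that $W$ is spanned by monomials.

In case B, take $j\notin U$. By permutation invariance, $W$ contains a monomial $x_jx^a$ with $a$ supported in $U$. Among the $d$ functionals, only the one indexed by $j$ is non-zero on it.

In case A, we have $x_j\partial_jx^a=a_jx^a$. It therefore suffices to show that the exponent vectors of the monomials in $W$ supported in $U$ span $\mathbb R^U$. Such monomials exist because $p>\omega$. Suppose that $y\in\mathbb R^U$ is orthogonal to all their exponent vectors. Exchanging a used variable with an unused one in the same block shows, by symmetry, that $y$ is constant on each block. Exchanging a used block with an unused one shows that these constants agree. The entries of an exponent vector have positive sum, so $y=0$. ∎

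### A.2 Stationarity

For a list $\mathbf y=(y_1,\ldots,y_k)$ of rounds, let $H_k(\mathbf y)\subseteq V^*$ be the sum of their $kQ$ subspaces.

**Lemma A.2.** *For some $k\le\dim V/(Qd)+d$, generic rounds satisfy $H_k(\mathbf y)=V^*$.*

*Proof.* Let $e_k$ be the generic dimension of $F_U(x)\cap H_k(\mathbf y)$. By symmetry it does not depend on $U$, and $0=e_0\le e_1\le\cdots\le d$. We claim that

$$
e_k=e_{k+1}>0\quad\Longrightarrow\quad H_k(\mathbf y)=V^*\text{ for generic }\mathbf y.\tag{8}
$$

If $e_k=e_{k+1}$, comparing dimensions shows that, generically,

$$
F_U(x)\cap H_k(y_1,\ldots,y_k)=F_U(x)\cap H_{k+1}(y_1,\ldots,y_{k+1})=F_U(x)\cap H_k(y_2,\ldots,y_{k+1}).
$$

After $k$ such replacements, we get $F_U(x)\cap H_k(\mathbf y)\subseteq H_k(\mathbf y')$ for generic $(x,\mathbf y,\mathbf y')$.

Let $\Omega$ be the open set of lists $\mathbf y'$ for which $\dim H_k(\mathbf y')$ is maximal. The space $H_k(\mathbf y')$ varies continuously on $\Omega$. For generic $(x,\mathbf y)$, it follows that

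$$
F_U(x)\cap H_k(\mathbf y)\subseteq\Lambda:=\bigcap_{\mathbf y'\in\Omega}H_k(\mathbf y').
$$

Both $\Omega$ and $\Lambda$ are $\Gamma$-invariant. If $\Lambda\ne V^*$, Lemma A.1 applied to its annihilator gives $F_U(x)\cap\Lambda=\{0\}$, so $e_k=0$. This proves (8).

If $e_k=0$, the $kQ$ subspaces of $k$ generic rounds form a direct sum. Indeed, remove any one point and replace it by a fresh generic point. The subspace of the removed point meets the resulting $H_k$ trivially. Each subspace has dimension $d$ by Lemma A.1, so $kQd\le\dim V$.

Let $k_0$ be the last index with $e_{k_0}=0$. By (8), the sequence then increases strictly until $H_k=V^*$. Since $e_k\le d$, this happens no later than $k_0+d$. ∎

### A.3 Counting the points

Take enough generic rounds in the cube for Lemma A.2 to apply in both cases. Suppose that $f\in\mathcal V$ has zero data on them.

For $x\in\mathbb R^U$ and $j\notin U$, the derivative $\partial_j$ at $x$ annihilates constants and all monomials of $\mathcal A$. Case B therefore shows that the $\mathcal B$-coefficients of $f$ vanish. Case A then removes the $\mathcal A$-coefficients, and one function value removes the constant. Thus

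$$
M^*(s_0)\le\max\left\{\frac{|\mathcal A|}{s_0},\ \frac{|\mathcal B|}{D-s_0}\right\}+QD.\tag{9}
$$

At most a fraction $\binom\omega2/q$ of the $\omega$-sets have two modes in one block. For fixed $n$, this gives

$$
\begin{aligned}
|\mathcal A|&\le\binom D\omega\big[(n-2)^\omega+O(1/q)+O(1/D)\big],\\
|\mathcal B|&\le\binom D\omega\big[(n-1)^\omega-(n-2)^\omega+O(1/D)\big].
\end{aligned}
$$

Put $\gamma'=\min\{\gamma,(\frac{n-2}{n-1})^\omega\}$ and choose $p/q<\gamma'$, so that eventually $s_0\le s$. Since $\omega\ge3$, the term $QD$ in (9) is $o(D^{\omega-1})$. Let $D\to\infty$, and then let $q\to\infty$ with $p/q\to\gamma'$. We have

$$
\frac{(n-1)^\omega-(n-2)^\omega}{1-\gamma'}\le(n-1)^\omega\le\frac{(n-2)^\omega}{\gamma'},
$$

so (9) yields

$$
\limsup\frac{D\,M^*(s)}{\binom D\omega}\le\frac{(n-2)^\omega}{\gamma'}=\max\left\{\frac{(n-2)^\omega}{\gamma},\ (n-1)^\omega\right\}.\qquad∎
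$$

## Appendix B: Proof of Theorem 5.2

Let $\mathcal H_v$ be the reproducing kernel Hilbert space of $\prod_{i\in v}k_i$. Centering a base kernel replaces its space by the subspace of mean-zero functions, with the same norm.

### B.1 The upper bound

The predictive variance is at most the mean square error of any linear predictor. We construct one by the norming-set method [16].

For a smooth function $\phi$ of order $\omega$, put $g_u(y)=\partial_u\phi(y,0)$ for $y\in[-1,1]^u$. The fundamental theorem of calculus gives

$$
\phi(x)=\phi(0)+\sum_{1\le|u|\le\omega}\int_0^{x_u}g_u(y)\,dy.\tag{10}
$$

Every cell $J=\prod_{i\in u}I_{a_i}$ carries a probability measure $\nu_J$ such that $\nu_J(g_u)$ is a fixed linear combination of the data:

- If $|u|<\omega$, take the uniform measure on $J$ and use the values at its corners in $X_0$.
- If $|u|=\omega$, let $(j,a_j)$ have the highest rank among the pairs $(i,a_i)$, and let this rank lie in $(S_\tau-h,S_\tau]$. Then $z_j^\tau=t_{a_j}$ and $a_i\le d_\tau(i)$ for all $i\in u$. Take the uniform measure on the face $x_j=t_{a_j}$ and use Lemma 4.3.

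Let $p=\lfloor(n-2)/(2\pi\omega)\rfloor$, and let $\Pi$ be the polynomials on $[-1,1]^u$ of degree at most $p$ in each variable. In the coordinates $y_i=\cos\theta_i$, every cell has sides of length $\pi/(n-2)$. Bernstein's inequality, $\|\partial_{\theta_i}\psi\|_\infty\le p\|\psi\|_\infty$, shows that $\psi\in\Pi$ varies by at most $\|\psi\|_\infty/2$ on a cell. Hence $\max_J|\nu_J(\psi)|\ge\|\psi\|_\infty/2$.

The functional $\int_0^{x_u}$ has norm at most one. By the Hahn–Banach theorem, there are weights with $\sum_J|c_J|\le2$ such that $\sum_Jc_J\nu_J$ agrees with it on $\Pi$. Substitute these rules into (10), and call the prediction error $e(\phi)$. The error in term $u$ is at most $3\operatorname{dist}_\infty(g_u,\Pi)$.

Let $\phi$ lie in the unit ball of $\mathcal H_v$. Only the at most $2^\omega$ terms with $u\subseteq v$ contribute to $e(\phi)$. The reproducing property gives

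$$
|\partial^\beta\phi|^2\le\prod_i\ell_i^{-2\beta_i}(2\beta_i-1)!!\le(2/\ell_-^2)^{|\beta|}\,|\beta|!.
$$

Taylor expansion of $g_u$ to total degree $p$ therefore gives $e(\phi)^2\le C_1^{p+1}/(p+1)!$, where $C_1$ depends only on $\omega$ and $\ell_-$. Since the components $f_v$ are independent,

$$
\mathbb E\,e(f)^2=\sum_{|v|\le\omega}\sigma_{|v|}^2\sup_{\|\phi\|_{\mathcal H_v}\le1}e(\phi)^2\le\frac{C_1^{p+1}}{(p+1)!}\,\Sigma.
$$

This proves (i).

### B.2 The lower bound

The uncentered base kernel equals $\sum_{a\ge0}\psi_a(t)\psi_a(t')$, where

$$
\psi_a(t)=e^{-t^2/2\ell_i^2}\,(t/\ell_i)^a/\sqrt{a!}.
$$

Choose a combination $\phi_i$ of $\psi_2$ and $\psi_3$ whose coefficient vector has unit length and which satisfies the centering constraint, if there is one. Then $\|\phi_i\|_{\mathcal H_{\{i\}}}\le1$ and $\phi_i'(0)=0$. No such combination is constant. By compactness, its variance under the uniform measure is at least some $\eta>0$ depending only on $\ell_\pm$.

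Put $\phi_w=\prod_{i\in w}\phi_i$. Since $\|\phi_w\|_{\mathcal H_w}\le1$, we may write

$$
f=\sigma_\omega\sum_{|w|=\omega}\xi_w\phi_w+\tilde f,
$$

where the $\xi_w$ are independent standard Gaussians and $\tilde f$ is an independent Gaussian process.

Revealing $\tilde f$ and the noise can only lower the predictive variance. Each evaluation then gives at most $s+1$ non-zero linear functionals of $\xi$. The conditional covariance of $\xi$ is thus an orthogonal projector $\mathbf P$ of rank at least $\binom D\omega-(s+1)M$.

Let $\mathbf B$ be the Gram matrix of the $\phi_w$ under the uniform measure. Their orthogonal projections onto the ANOVA terms of order $\omega$ are $\prod_{i\in w}(\phi_i-\bar\phi_i)$, where $\bar\phi_i$ is the mean of $\phi_i$. These projections are mutually orthogonal, so $\mathbf B\succeq\eta^\omega\mathbf I$. The average predictive variance is therefore at least

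$$
\sigma_\omega^2\operatorname{tr}(\mathbf P\mathbf B)\ge\eta^\omega\sigma_\omega^2\operatorname{rank}\mathbf P.
$$

This proves (ii).

### B.3 Noisy observations

For fixed order variances, $\Sigma=\Theta(D^\omega)$. The lower bound in (iii) thus follows from (ii).

For the upper bound, fix $n$ so that the error in B.1 is at most $\varepsilon\Sigma/2$. Take $h=s-\omega+1\ge s/\omega$. In stage $\tau$, evaluate each point that differs from $z^\tau$ in $k$ modes $\rho D^{\omega-1-k}$ times, and average the results. This uses $O(\rho D^{\omega-1})$ evaluations per stage and $O(\rho D^\omega/s)$ in total.

The predictor of B.1 uses only values from stage $0$ and derivatives in active modes. There are $O(D^{k+1})$ such averaged observations for each $k$, because there are $(n-2)D$ pairs of a stage and an active mode. Each observation enters $O(D^{\omega-1-k})$ terms of (10), with bounded weights. The noise therefore adds a variance of at most

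$$
\sum_{k<\omega}O\left(D^{k+1}\cdot D^{2(\omega-1-k)}\cdot\frac{\sigma^2}{\rho D^{\omega-1-k}}\right)=O(\sigma^2D^\omega/\rho).
$$

A sufficiently large constant $\rho$ makes this at most $\varepsilon\Sigma/2$. ∎

## Appendix C: Proof of Theorem 6.1

Put $d=n-1-b$.

### C.1 The lower bound

Consider the span of the $d^\omega\binom D\omega$ monomials in $\mathcal V$ that contain exactly $\omega$ variables, each with exponent at least $b+1$. A derivative $\partial^\beta$ at $x$ vanishes on this space unless every mode with $x_i=0$ has $\beta_i=0$ or $\beta_i\ge b+1$. The number of such $\beta$ with $|\beta|\le r$ is at most

$$
\binom{s+r}r+\sum_{1\le k\le r/(b+1)}O\big(D^ks^{r-k(b+1)}\big)=(1+o(1))\binom sr.
$$

Counting dimensions gives the lower bound.

### C.2 The upper bound

Fix $q\ge r$. Divide the modes into $G=\lceil D/h\rceil$ consecutive blocks of size at most $h=\lfloor(s-\omega)/q\rfloor$. Then $G\to\infty$ and $Gh\sim D$. Every point used below displaces at most $q$ blocks and $\omega$ further modes, so the design has radius $s$. Suppose that $f\in\mathcal V$ has zero data on it, and write $g_w=\partial_wf$.

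Let $P'$ be a space of univariate polynomials and let $0\le k\le\omega$. There are $(\dim P')^k$ points of the cube whose projections onto every $k$-set $v$ determine the elements of $(P')^{\otimes v}$ by their values. Indeed, each requirement is the non-vanishing of a non-zero polynomial determinant, so generic points satisfy all of them. We call these points *$(P',k)$-anchors*.

Recall that $P$ is the space of polynomials of degree at most $n-2$. For a union $U$ of blocks, a *$(U,k,\lambda)$-probe* is built as follows. Take each $(P,k)$-anchor, set its coordinates outside $U$ to zero, and use it as the reference of an incomplete grid of level $\lambda$ with $n$ nodes per mode. A probe has $O(D^\lambda)$ points.

**Step 1: two modes in one block.** Include a $(U,r,\omega-r)$-probe for every union $U$ of $r-1$ blocks. This takes $O(G^{r-1}D^{\omega-r})=o(D^\omega/s^r)$ points.

If $w$ has two modes in one block, some $r$-set $v\subseteq w$ lies in such a union. As in Lemma 4.3, differences of $\partial_vf$ give the cell integrals of $g_w(z_v,\cdot)$ for every anchor $z$. Fact (a) and the anchor property give $g_w=0$. From now on, the modes of $w$ lie in distinct blocks.

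**Step 2: derivatives at the reference.** For $1\le a\le b$, include a $(U,r-a,\omega-1-r+a)$-probe for every union $U$ of $r-a$ blocks. For each $a$, this takes $O(D^{\omega-1}/s^{r-a})$ points, which is $o(D^\omega/s^r)$ because $s^a=o(D)$.

Given $j\in w$, choose $v\subseteq w\setminus\{j\}$ of size $r-a$, and let $U$ be the union of its blocks. Then $j\notin U$. Differences of $\partial_j^a\partial_vf$ in the remaining modes of $w$ show, as in Step 1, that $\partial_j^{a-1}g_w$ vanishes on $x_j=0$. Hence

$$
g_w\in(P')^{\otimes w},\qquad P'=\operatorname{span}\{t^b,\ldots,t^{n-2}\},\qquad\dim P'=d.
$$

**Step 3: the main term.** Rödl's theorem [17] states that, for fixed $q\ge r$ and $m\to\infty$, the $r$-subsets of an $m$-set can be covered by $(1+o(1))\binom mr/\binom qr$ subsets of size $q$. For every $m\le G$, choose a cover $\mathcal C_m$ of the $r$-subsets of the first $m$ blocks by sets of at most $q$ blocks. By Rödl's theorem, we can arrange that

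$$
|\mathcal C_m|\le\binom mr\Big/\binom qr+o(G^r)
$$

uniformly in $m\le G$.

For a set $u$ of $\omega-r$ modes, let $m(u)$ be the number of blocks before the first block meeting $u$, with $m(\varnothing)=G$. For each $u$, each $U\in\mathcal C_{m(u)}$ and each of the $d^r$ $(P',r)$-anchors $z$, include the points that equal $z$ on $U$, take values in $\{t_0,\ldots,t_d\}$ on $u$, and vanish elsewhere.

Given $w$, let $v$ be its first $r$ modes and let $u=w\setminus v$. Some $U\in\mathcal C_{m(u)}$ contains $v$, so differences of $\partial_vf$ give the cell integrals of $g_w(z_v,\cdot)$. An element of $P'$ with zero integrals over the $d$ gaps between $t_0,\ldots,t_d$ has $d$ non-zero roots and is therefore zero. Thus $g_w(z_v,\cdot)=0$ for every anchor, and $g_w=0$.

It remains to count these points. Those in which some mode of $u$ is zero are specified by $m$, $U$, an anchor, and fewer than $\omega-r$ further modes with their values. They number $O(G^{r+1}D^{\omega-r-1})=o(D^\omega/s^r)$. For the other points, we use

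$$
\sum_u\binom{m(u)}rh^r\le\binom{Gh}\omega.
$$

This holds because adding $r$ modes from distinct earlier blocks to $u$ produces distinct $\omega$-sets. These points therefore number at most

$$
d^\omega\sum_u|\mathcal C_{m(u)}|\le(1+o(1))\,d^\omega\binom D\omega\frac{q^r}{s^r\binom qr}.\tag{11}
$$

**Step 4: lower orders.** We now know that $f$ has order $\omega-1$. For $k=\omega-1,\ldots,1$, put $r_k=\min\{r,k\}$ and include a $(U,r_k,k-r_k)$-probe for every union $U$ of $r_k$ blocks. The argument of Step 1 lowers the order of $f$ from $k$ to $k-1$. The value at the origin then removes the constant.

Order $k$ requires $O(D^k/s^{r_k})$ points. This is $o(D^\omega/s^r)$, because $k<\omega$, $r-r_k\le\omega-k$ and $s=o(D)$.

The design is therefore determining, and (11) bounds its size to leading order. Finally, let $q\to\infty$, so that $q^r/\binom qr\to r!$. ∎
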